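\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newcommand{\bidiag}{\textsc{BiDiag}\xspace}
\newcommand{\rbidiag}{\textsc{R-BiDiag}\xspace}
\newcommand{\mbidiag}{\textsc{M-BiDiag}\xspace}
\newcommand{\Greedy}{\textsc{Greedy}\xspace}

\title{Bidiagonalization with Multistage Tiled Algorithms:\\
Critical Paths of Length $O(q\log^* q+\log p)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the orthogonal reduction of a matrix of $p\times q$ tiles, $p\ge q$, to
band bidiagonal form, with unbounded resources and no communication cost.
Faverge, Langou, Robert and Dongarra showed that, with the best reduction trees,
the algorithms \bidiag and \rbidiag have critical paths of length
$\Theta(q\log q)$ on square matrices. We give a multistage algorithm, \mbidiag,
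that reaches the same form with the same kernels, and whose critical path has
length $O(q\log^* q+\log p)$. To leading order, it performs no more arithmetic
than \rbidiag. We then consider staircase algorithms, which exploit only the zero
tiles outside a monotone envelope. They include \mbidiag, as well as \bidiag and
\rbidiag with any trees. Within this class we prove that (i) the order
$q\log^* q+\log p$ is optimal, and (ii) with at most $\kappa q^2/2$ column
eliminations, for fixed $\kappa\ge1$, the optimal order is
$q\log^{(\lfloor\kappa\rfloor)}q+\log p$, where $\log^{(K)}$ is the logarithm
iterated $K$ times.
\end{abstract}

\section{Introduction}

This paper is about the parallel time needed to bidiagonalize a matrix by
orthogonal transformations. This reduction is the usual first phase in the
computation of singular values. It is harder to parallelize than the QR
factorization. In the latter, the reduction trees of successive columns can be
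pipelined. In the standard bidiagonalization, trees act alternately on rows and
on columns, and each one waits for the previous one.

Faverge, Langou, Robert and Dongarra~\cite{FLRD} quantified this obstacle for
matrices of $p\times q$ tiles. They analyzed \bidiag, which alternates QR and LQ
steps, and \rbidiag, which starts with a complete QR factorization. Their
Theorem~4 states that, for $p=\beta q^{1+\alpha}$ with $0\le\alpha<1$, the
shortest critical paths over all reduction trees satisfy
\begin{equation}\label{eq.old}
\bidiag(p,q)\sim(12+6\alpha)\,q\log_2q,\qquad \rbidiag(p,q)\sim12\,q\log_2q .
\end{equation}
We keep their kernels, their output format and their cost model (unbounded
resources, no communication), and we show that the order $q\log q$ can be beaten.
For $x\ge1$, let $\log^{(0)}x=x$ and $\log^{(K+1)}x=\max(1,\log_2\log^{(K)}x)$,
and let $\log^*x$ be the least $K$ such that $\log^{(K)}x=1$. Our contributions
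are as follows.
\begin{itemize}
\item An algorithm with $K$ stages, $\mbidiag_K$, for $p\ge q\ge2$ and
$1\le K\le\log^*q$. Its critical path has length
$O(q\log^{(K)}q+Kq+\log p)$, which is $O(q\log^*q+\log p)$ for $K=\log^*q$. To
leading order, its operation count is at most that of \rbidiag
(Theorem~\ref{th.upper}).
\item A matching lower bound $\Omega(q\log^*q+\log p)$ for the \emph{staircase
algorithms} of Section~\ref{sec.stair} (Theorem~\ref{th.opt}). Such an algorithm
may use any trees, refill zero tiles, and interleave row and column eliminations
in any order. However, it always eliminates the first tile of a row or column in
a monotone envelope, and it never combines the first column with another one.
\item The trade-off between critical path and number of eliminations in this
class. For fixed $\kappa\ge1$, the shortest critical path with at most
$\kappa q^2/2$ column eliminations has order
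$q\log^{(\lfloor\kappa\rfloor)}q+\log p$ (Theorem~\ref{th.trade}). The
algorithms of~\cite{FLRD} fall under $\kappa=1$.
\end{itemize}
These results are asymptotic. The constants are large, and we do not claim a
speedup at practical sizes.

Section~\ref{sec.related} reviews earlier work. Section~\ref{sec.algos} defines
staircase algorithms and \mbidiag. Section~\ref{sec.cp} derives the upper and
lower bounds, and Section~\ref{sec.concl} closes with open questions.

\section{Related Work}\label{sec.related}

{\bf One-stage reductions.}
In 1965, Golub and Kahan~\cite{GK} introduced the reduction by alternating left
and right transformations. In 1982, Chan~\cite{Chan} analyzed the savings of a
preliminary QR factorization. The critical paths of the tiled versions of these
two methods are the subject of~\cite{FLRD}, which is the work closest to ours.
\medskip

\noindent{\bf Parallel time with Givens rotations.}
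In 1985, Boja\'nczyk and Brent~\cite{BB} tridiagonalized a symmetric matrix of
order $n$ in time $O(n\log n)$ on a mesh of processors. In 1988,
Schreiber~\cite{Sch} gave a systolic bidiagonalization in time $O(n\log n)$, and
in time $4n\ln b+O(n)$ when there are $b$ nonzero off-diagonals. Unlike ours,
these bounds account for communication. The order $n\log n$ also appears, in a
different cost model, in a 2026 photonic procedure~\cite{FSS}. We know of no
earlier reduction by pairwise orthogonal eliminations with depth $o(n\log n)$.
\medskip

\noindent{\bf Pipelined QR factorization.}
The \Greedy ordering was studied by Modi and Clarke~\cite{MC} and by Cosnard,
Muller and Robert~\cite{CMR}. Bouwmeester, Jacquelin, Langou and
Robert~\cite{BJLR} adapted it to tiles. It is our building block, and we include
a short proof of the estimate that we need.
\medskip

\noindent{\bf Successive band reduction.}
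Narrowing a band in several stages, with pipelined bulge chasing, is a known
technique. See Bischof, Lang and Sun~\cite{BLS} for the symmetric case, and
Lang~\cite{Lang} and Gro{\ss}er and Lang~\cite{GL} for bidiagonalization through
a band form. It has been used to reduce communication~\cite{BDK,SBDH} and, more
recently, on GPUs~\cite{RAE}. The sweeps of Section~\ref{sec.band} are of this
kind. Our upper bound comes from running them with \Greedy steps and passing from
bandwidth $b$ to bandwidth $\lceil\log_2b\rceil$ in each stage. We have not found
this analysis, or the lower bounds, in the literature.

\section{Tiled Multistage Algorithms}\label{sec.algos}

\subsection{Tiles and kernels}

The matrix has $p\times q$ tiles of size $n_b\times n_b$, with $p\ge q\ge2$. Rows
and columns are always rows and columns of tiles, and a \emph{line} is either of
them. A \emph{row elimination} combines two rows, the \emph{pivot} and the
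\emph{target}, so as to zero the tile of the target in a given column, the
\emph{panel}. Column eliminations are the transposed operations.

We use the kernels of~\cite{FLRD}, listed in Table~\ref{tab.kernels}. With TT
kernels, the two panel tiles are first made triangular, unless they already are,
and each of the two rows is updated. The target tile is then zeroed, and the other
tiles of the two rows are updated pair by pair. This takes parallel time at most
$4+6+6=16$. With TS kernels, only the pivot tile is made triangular.

\begin{table}[ht]
\centering
\begin{tabular}{|l|lr|lr|}
\hline
Effect on the panel & Factor & Cost & Update & Cost\\\hline
Make one tile triangular & GEQRT & 4 & UNMQR & 6\\
Zero a full tile (TS) & TSQRT & 6 & TSMQR & 12\\
Zero a triangular tile (TT) & TTQRT & 2 & TTMQR & 6\\\hline
\end{tabular}
\caption{Kernel costs, in units of $n_b^3/3$ operations. The LQ kernels cost the same.}
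\label{tab.kernels}
\end{table}

An algorithm is a list of eliminations. A kernel waits for the earlier kernels
that write one of its tiles, and an update also waits for its factor kernel. The
critical path is the longest path, weighted by costs, in this dependency graph.

\subsection{Staircase algorithms}\label{sec.stair}

We track zero tiles with two nondecreasing functions $R$ and $C$. The
\emph{envelope} is the set of tiles $(i,j)$ with $i\le R(j)$ and $j\le C(i)$. The
tiles outside it are zero, and those inside it are treated as nonzero. Initially
$R(j)=p$ and $C(i)=q$ for $i,j\ge1$. We set $R(0)=0$ and $C(0)=1$.

The \emph{group} of column $k$ consists of the rows $R(k-1)+1,\dots,v$, where
$v=R(k)$. These are the rows whose envelope starts in column $k$. A row
elimination with panel $k$ proceeds as follows.
\begin{enumerate}
\item Choose any two rows of the group as pivot and target. Let $u$ be the smaller
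of their indices.
\item Exchange the target with row $v$. This is a renumbering, and costs nothing.
\item Zero tile $(v,k)$, and update the two rows in columns $k+1,\dots,C(v)$.
\item Set $R(k)=v-1$, and set $C(i)=C(v)$ for $u\le i<v$.
\end{enumerate}
The new envelope contains all the fill. Writing $R',C'$ for the new functions, we
have
\begin{equation}\label{eq.move}
R(k-1)\le v-2,\qquad R'(k)=v-1,\qquad C'(v-1)=C(v).
\end{equation}
Moreover, $R$ changes only at $k$, while $C$ can only increase, and only at
indices strictly between $R(k-1)$ and $v$.

A column elimination with panel row $k$ is defined by exchanging rows with
columns and $R$ with $C$, so that $v=C(k)$. We call $v$ its \emph{position}, and
the number $R(v)-k$ of updated rows its \emph{length}. By~\eqref{eq.move} and its
transpose, $R(j)\ge j$ and $C(i)\ge\min(i+1,q)$ always hold. In particular, every
column elimination has $k\le v-2\le q-2$.

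A \emph{staircase algorithm} is any list of such eliminations, with TS or TT
kernels, that ends with $R(j)=j$ and $C(i)=\min(i+1,q)$ for all $i,j$. It may also
apply orthogonal transformations to single lines, which leaves the envelope
unchanged.

\subsection{Greedy steps}\label{sec.greedy}

Suppose that $R(f)\le g$ and $R(f+d)\le g+b$. The step $QR_{d,b}(f,g)$ factors the
panels $f+1,\dots,f+d$ using the rows $g+1,\dots,g+b$ and TT kernels. It consists
of
\[
\rho(d,b)=3d+2\lceil\log_2b\rceil
\]
\emph{rounds}. At the start of a round, we take for each panel the rows of its
group that lie beyond $g$, say $n$ of them. The last $\lfloor n/2\rfloor$ are
eliminated from the bottom up, with the first $\lfloor n/2\rfloor$ as distinct
pivots. The pairs of a round are disjoint, so a round takes time at most $16$.

Let $e_i=\max(R(f+i),g)-g-i$. Then $e_0=0$, and initially $e_i<b$ for $i\le d$.
Panel $f+i$ has $n=e_i-e_{i-1}+1$, so a round replaces $e_i$ by
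\[
e_i-\lfloor n/2\rfloor\le(e_i+e_{i-1})/2 .
\]
By induction, $e_i<b\,4^i(5/8)^t$ after $t$ rounds. Since $4(5/8)^3<1$ and
$(5/8)^2<1/2$, we have $e_i\le0$ after $\rho(d,b)$ rounds. The step thus ends with
\begin{equation}\label{eq.post}
R(f+i)\le g+i\qquad(1\le i\le d).
\end{equation}
It changes $C$ only at indices strictly between $g$ and $g+b$, and it touches only
tiles of $(g,g+b]\times(f,C(g+b)]$. The step $LQ_{d,b}(f,g)$ is its transpose.

\subsection{Band reduction}\label{sec.band}

The envelope has \emph{bandwidth} $b$ if $R(j)=j$ and $C(i)\le i+b$ for all $i,j$.
For $1\le d<b\le q$, Algorithm~\ref{alg.stage} reduces the bandwidth from $b$ to
$d$. It uses the indices
\[
g_{s,h}=sd+hb\quad(h\ge0),\qquad g_{s,-1}=(s-1)d,
\]
which satisfy $g_{s+1,h}=g_{s,h}+d\le g_{s,h+1}$ for all $h\ge-1$. During a stage
we let $R(j)=C(j)=q$ for $j>q$, so that panels beyond $q$ have empty groups.

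\begin{algorithm}[ht]
\DontPrintSemicolon
\For{$s=1,2,\dots$ such that $sd<q$}{
  Sweep $s$:\\
  \For{$h=0,1,\dots$ such that $g_{s,h}<q$}{
    $LQ_{d,b}(g_{s,h-1},g_{s,h})$, denoted $LQ[s,h]$\\
    $QR_{d,b}(g_{s,h},g_{s,h})$, denoted $QR[s,h]$
  }
}
\caption{$\textsc{Stage}(b,d)$, from bandwidth $b$ to bandwidth $d$.}
\label{alg.stage}
\end{algorithm}

We claim that, throughout sweep $s$,
\begin{equation}\label{eq.inv}
R(g_{s,h})\le g_{s,h}\quad\text{and}\quad C(g_{s,h-1})\le g_{s,h}\qquad(h\ge0).
\end{equation}
This holds at the start of sweep $1$, because the bandwidth is $b$. Sweep $s$
preserves it, because its steps raise $R$ and $C$ only strictly between
consecutive indices $g_{s,h}$. Together with $g_{s,h}+d\le g_{s,h+1}$, it gives
the preconditions of every step of the sweep.

By~\eqref{eq.post}, step $LQ[s,h]$ yields $C(g_{s+1,h-1})\le g_{s+1,h}$, and the
rest of the sweep raises $C$ only beyond $g_{s,h}\ge g_{s+1,h-1}$. Step $QR[s,h]$
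yields $R(g_{s+1,h})\le g_{s+1,h}$, and the rest of the sweep raises $R$ only
beyond $g_{s,h+1}\ge g_{s+1,h}$. When $g_{s,h}\ge q$, both inequalities are
trivial. This proves~\eqref{eq.inv} for $s+1$.

Finally, $LQ[s,0]$ gives $C(i)\le i+d$ for $(s-1)d<i\le sd$, and $QR[s,0]$ gives
$R(j)=j$ for $sd<j\le(s+1)d$. No later step raises these values, and $R(j)$ never
changes for $j\le d$. The last sweep has $(s+1)d\ge q$, so the stage ends with
bandwidth $d$.

\subsection{Multistage bidiagonalization}

Let $1\le K\le\log^*q$. Set $b_j=\lceil\log^{(j)}q\rceil$ for $0\le j<K$, and
$b_K=1$. For $j<K$ we have $b_j\ge2$ and
\begin{equation}\label{eq.bj}
\lceil\log_2b_j\rceil=\lceil\log^{(j+1)}q\rceil<b_j .
\end{equation}
The algorithm $\mbidiag_K$ executes
\[
QR_{q,p}(0,0);\ \textsc{Stage}(b_0,b_1);\ \textsc{Stage}(b_1,b_2);\ \dots;\
\textsc{Stage}(b_{K-1},b_K).
\]
The first step is a QR factorization, and leaves bandwidth $b_0=q$. After the last
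stage, the matrix is block bidiagonal. A final pass, for $k=1,\dots,q$ in turn,
makes tile $(k,k)$ upper triangular by transforming row $k$ and then, if $k<q$,
makes tile $(k,k+1)$ lower triangular by transforming column $k+1$. This pass
costs at most $20q$. The result is upper triangular with $n_b$ scalar
superdiagonals, which is the form computed in~\cite{FLRD}. We write \mbidiag for
the case $K=\log^*q$.

\subsection{Comments}

\paragraph{Members of the class.}
Both \bidiag and \rbidiag, with any trees, are staircase algorithms once updates
of zero tiles outside the envelope are dropped. Indeed, each of their
eliminations combines two lines whose envelopes start in the panel. Both perform
$(q-1)(q-2)/2$ column eliminations.

\paragraph{No assumption on the entries.}
The list of $\mbidiag_K$ depends only on $p$, $q$ and $K$. It applies to every
real or complex matrix, whatever its rank.

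\section{Critical paths}\label{sec.cp}

\subsection{Multistage bidiagonalization}

\subsubsection{Pipelining the sweeps}

In $\textsc{Stage}(b,d)$, assign $LQ[s,h]$ to slot $4s+2h$ and $QR[s,h]$ to slot
$4s+2h+1$. Within a sweep, the slots follow the order of the list. Now consider a
step $X$ with indices $(s,h)$, and a step $X'$ with indices $(s+\sigma,h')$,
$\sigma\ge1$, whose slot is not later than that of $X$. We show that they share no
tile.

Comparing the slots gives $h\ge h'+2\sigma$. If $X$ is an LQ step and $X'$ is a QR
step, it gives $h-1\ge h'+2\sigma$. The lines combined by $X'$ have indices at most
\[
g_{s+\sigma,h'+1}\le g_{s,h'+1+\sigma}\le g_{s,h'+2\sigma}.
\]
Step $X$ touches only columns beyond $g_{s,h}$. It touches only rows beyond
$g_{s,h}$ if it is a QR step, and beyond $g_{s,h-1}$ if it is an LQ step. In every
case it avoids the lines combined by $X'$. Hence running the slots in order
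respects all dependencies.

Every step has $s+h<q/d$, so at most $4q/d$ slots are used, each of $\rho(d,b)$
rounds. The critical path of a stage therefore has length at most
\begin{equation}\label{eq.stage}
16\,\frac{4q}{d}\,\rho(d,b)=192\,q+128\,q\,\frac{\lceil\log_2b\rceil}{d}.
\end{equation}
The height of the trees is paid once for $d$ panels. By~\eqref{eq.bj}, each of the
first $K-1$ stages takes at most $320q$, and the last one at most
$192q+128q\lceil\log^{(K)}q\rceil$. The initial factorization takes at most
$48q+32\lceil\log_2p\rceil$, and the final pass at most $20q$.

\subsubsection{Operation count}

In sweep $s$, each column beyond $sd$ is combined in one LQ step, where it is a
target at most $d$ times. A stage thus has at most
$\sum_{s:\,sd<q}d(q-sd)\le q^2/2$ column eliminations.

Consider one panel of one step, which involves at most $n$ lines with at most $n'$
tiles to update in each. Each line is made triangular at most once and eliminated
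at most once, for a total cost of at most $n(6+12n')$. The initial factorization
therefore costs at most
\[
\sum_{k=1}^q(p-k+1)\bigl(6+12(q-k)\bigr)=6pq^2-2q^3+O(q^2).
\]
In the first stage only $h=0$ occurs. Each index $k$ is a panel of at most one LQ
step and one QR step, with $n\le q-k+1$ and $n'\le q-k$, so this stage costs at
most $8q^3+O(q^2)$. A later stage with input bandwidth $b$ processes $O(q^2/b)$
panels with $n\le b$ and $n'\le2b$, and costs $O(q^2b)$. Since
$\sum_{j\ge1}b_j=O(\log q)$, we have proved the following.

\begin{theorem}\label{th.upper}
Let $p\ge q\ge2$ and $1\le K\le\log^*q$. The staircase algorithm $\mbidiag_K$
reduces any matrix of $p\times q$ tiles to band bidiagonal form, with a critical
path of length at most
\[
128\,q\,\lceil\log^{(K)}q\rceil+320\,Kq+32\,\lceil\log_2p\rceil .
\]
For $K=\log^*q$, this is $320\,q\log^*q+128\,q+32\lceil\log_2p\rceil$. The
algorithm performs at most $Kq^2/2$ column eliminations, and its total cost is at
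most $6q^2(p+q)+O(q^2\log q)$.
\end{theorem}

The term $6q^2(p+q)$ is the leading-order cost of \rbidiag~\cite{FLRD}, expressed
in our units.

\subsection{Study of an arbitrary staircase algorithm}

Fix a staircase algorithm with critical path length $T$ and $N$ column
eliminations. An \emph{instant} is a point of its list between eliminations,
including the two ends. Instants are ordered by the list, not by execution time.

The argument has two parts. A fan-in argument shows that the matrix can be
thinned only slowly while eliminations are long. A counting argument shows that
about $q^2/2$ column eliminations must take place before much shorter ones become
possible. We then apply the two alternately.

\subsubsection{Dates and tokens}

The \emph{date} of a tile at an instant is the earliest completion time of the
last kernel that wrote it, or $0$ if there is none. Dates never decrease and never
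exceed $T$. After an elimination, the dates of the two panel tiles exceed both of
their former dates by at least $1$. The dates of an updated pair exceed, by at
least $1$, both of their former dates and the dates of the panel tiles.

We place tokens on envelope tiles of a column. They follow their tiles under
renumbering, and move by two rules.
\begin{itemize}
\item In a row elimination, tokens on the target row pass to the pivot row.
\item In a column elimination, tokens on the eliminated tile pass to the tile just
below it.
\end{itemize}
Tokens stay in the envelope and in the same column, which we follow through
renumberings. A move merges at most two piles, and the receiving tile gets a date
that exceeds both former dates by at least $1$. By induction:
\begin{quote}
$(*)$ If tokens start on distinct tiles of date at least $t$, then a tile that
later holds $n$ of them has date at least $t+\log_2n$.
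\end{quote}
Tokens placed on the $p$ tiles of the first column all end on tile $(1,1)$. Also,
the date of the tile under a token grows by at least $1$ whenever its column is a
pivot or a target, so each column takes part in at most $T$ column eliminations.
Hence
\begin{equation}\label{eq.easy}
T\ge\log_2p,\qquad N\le qT/2 .
\end{equation}

\subsubsection{Levels and advances}

At each instant, define $x_0=1$, $y_a=R(x_a)$ and $x_{a+1}=C(y_a)$, with
$y_{-1}=0$. The rows in $(y_{a-1},y_a]$ have \emph{level} $a$, and the columns in
$(x_a,x_{a+1}]$ have level $a+1$. A group of rows contains no value of $R$ except
its last index, and likewise for columns. So each group lies within one level.

An elimination with panel $k$ lowers from $v$ to $v-1$ those terms of the
sequence $x_0,y_0,x_1,\dots$ that are images of the panel. It changes no other
term. Indeed, the term after a lowered one is preserved by the last identity
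in~\eqref{eq.move}. The other terms are preserved because, before the elimination,
no term lies strictly inside the group. Thus the $x_a$ and $y_a$ never increase,
and only the target can change level.

Call a column elimination an \emph{advance} if its panel is $y_a$ for some $a$.
This $a$ is unique, because $y_a<q$ implies $y_{a+1}>y_a$. An advance takes its
target from level $a+1$ to level $a+2$, and other column eliminations change no
level. Let $\ell(z)$ be the level of the column with index $z\ge2$. It is
nondecreasing in $z$, and it starts at $1$. Therefore
\begin{equation}\label{eq.level}
\text{the number of advances so far at position $z$ is }\ell(z)-1 .
\end{equation}
At the end $\ell(z)=z-1$. So $N\ge(q-1)(q-2)/2$, and~\eqref{eq.easy} gives
$T\ge(q-1)(q-2)/q$.

Consider an advance with panel $y_a$ and length $\delta$, and let $t$ be the new
date of its eliminated tile. The envelope of the target now consists of $\delta$
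updated tiles, in the rows $(y_a,y_{a+1}]$ of level $a+1$. Put a token on each.

Until the next advance of this column, these tokens stay in rows of level $a+1$.
For the first rule, the pivot has the former level of the target and keeps it. For
the second rule, the column has level $a+2$, so the panel lies in $(y_a,y_{a+1}]$.
The row below the panel then has level $a+1$, unless the elimination is an advance.

At the next advance, the envelope of the column starts in row $y_{a+1}$, the last
row of level $a+1$. All $\delta$ tokens are therefore on the tile to be
eliminated, whose date is at least $t+\log_2\delta$ by $(*)$. It follows that the
sum of $\log_2\delta$ over all advances of a column, except its last one, is at
most $T$. For $2\le m\le q$ we have $\log_2m\le T$, and so
\begin{equation}\label{eq.long}
\#\{\text{advances of length at least }m\}\le q\Bigl(1+\frac{T}{\log_2m}\Bigr)
\le\frac{2qT}{\log_2m}.
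\end{equation}

\subsubsection{Markers}

Fix an integer $m$ with $1\le m<q$. From the start of the list, we maintain
integers $c_i,r_i\le q$ for $1\le i\le q$, called the \emph{$m$-markers}.
Initially $c_i=i$ for $i\le m$, and all the other markers equal $q$. We set
$c_0=r_0=0$. With $k$ and $v$ as in Section~\ref{sec.stair}, the markers move as
follows.
\begin{itemize}
\item In a row elimination, if $c_i=k$ and $r_i=v$, then $r_i$ becomes $v-1$.
\item In a column elimination, if $r_i=k$ and $c_{i+m}=v>i+m$, then $c_{i+m}$
becomes $v-1$.
\end{itemize}
We claim that at every instant, for all indices in range,
\begin{align}
&c_i\ge\min(c_{i-1}+1,q), && r_i\ge\min(r_{i-1}+1,q),\label{eq.m1}\\
&r_i\le R(c_i), && c_{i+m}\le\max(C(r_i),i+m),\label{eq.m2}\\
&c_{am+1}\ge x_a, && r_{am+1}\ge\min(y_a,q).\label{eq.m3}
\end{align}
These hold initially. Assume that they hold before an elimination. If a marker
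moves, then $k<v\le q$, and~\eqref{eq.m1} shows that the index $i$ in the rule is
unique. So \emph{an elimination moves at most one marker, by one unit}.

In a row elimination, the rule restores $r_i\le R(c_i)$ wherever it would fail. If
$r_i$ moves, then
\[
r_{i-1}\le R(c_{i-1})\le R(k-1)\le v-2,
\]
so~\eqref{eq.m1} persists. The bound on $c_{i+m}$ persists because
$C'(v-1)=C(v)$, and the bounds on the other $c_j$ persist because $C'\ge C$.

In a column elimination, the rule restores the second part of~\eqref{eq.m2}
wherever it would fail. If $c_{i+m}$ moves, then
\[
c_{i+m-1}\le\max\bigl(C(k-1),\,i+m-1\bigr)\le v-2,
\]
where for $i=1$ we use $c_m=m$. So~\eqref{eq.m1} persists. The first part
of~\eqref{eq.m2} persists because $R'(v-1)=R(v)$ and $R'\ge R$.

For~\eqref{eq.m3}, recall that $x_a$ and $y_a$ never increase. If $r_{am+1}$
moves, it becomes $R'(c_{am+1})\ge R'(x_a)$, which is the new $y_a$. If
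$c_{(a+1)m+1}$ moves, then $r_{am+1}=k<q$, so $k\ge y_a$. The marker becomes
$C'(k)\ge C'(y_a)$, which is the new $x_{a+1}$. This proves the claim.

By~\eqref{eq.m1}, we always have $c_i\ge i$, and $c_z=z<q$ implies $c_i=i$ for all
$i\le z$. At the end of the list, \eqref{eq.m2} gives $r_i\le c_i$ and
$c_{i+m}\le\max(c_i+1,i+m)$, so that $c_i=i$ for all $i$, by induction. Short
eliminations force the same conclusion up to their position:
\begin{quote}
$(**)$ Just before a column elimination of length less than $m$, at a position $v$
with $m\le v\le q-m$, we have $c_v=v$.
\end{quote}
To see this, let $k$ be the panel, and let $i$ be the largest index with
$c_i\le v$. Then $m\le i\le v<q$. By~\eqref{eq.m2},
$r_i\le R(v)\le k+m-1<q$, so~\eqref{eq.m1} gives $r_{i-m+1}\le k$.
Using~\eqref{eq.m2} again,
\[
v<c_{i+1}\le\max(C(k),i+1)=\max(v,i+1).
\]
Hence $i=v$ and $c_v=v$.

\subsubsection{Phases}

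Fix an integer $w\ge1$ with $q\ge3w+2$, and put
\[
z=q-2w,\qquad\lambda=3qT/w^2 .
\]
We have $\lambda\ge1$, since $w<q/3$, $q\ge5$ and $T\ge(q-1)(q-2)/q$.

Let $I$ be an instant, and let $m\ge1$ be an integer such that $m\,\ell(z)\le w$
at $I$. Let $J$ be the first instant at which the $m$-markers satisfy $c_z=z$. It
exists, because the end of the list has this property.

At $I$, applying~\eqref{eq.m3} with $a=\ell(z)$ gives $c_i\ge x_a\ge z$ for all
$i\ge w+1$. As $z\ge w+2$, we get $c_z>z$, so $J$ comes after $I$. At $J$ we have
$c_i=i$ for all $i\le z$. The number of column eliminations between $I$ and $J$ is
therefore at least
\begin{equation}\label{eq.phase}
\sum_{i=w+1}^{z}(z-i)=\binom{q-3w}{2}.
\end{equation}

By $(**)$, every advance performed before $J$ at one of the $w$ positions
$z,\dots,z+w-1$ has length at least $m$. By~\eqref{eq.level}, there are at least
$w(\ell(z)-1)$ such advances, with $\ell(z)$ taken at $J$. If $m\ge2$,
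then~\eqref{eq.long} shows that, at $J$,
\begin{equation}\label{eq.next}
\ell(z)\le1+\frac{2qT}{w\log_2m}\le\frac{3qT}{w\log_2m}=\frac{\lambda w}{\log_2m}.
\end{equation}

Now let $m_1=w$ and $m_{i+1}=\lfloor(\log_2m_i)/\lambda\rfloor$, and let $j$ be the
last index with $m_j\ge1$. The argument applies with $m_1$ at the start of the
list, where $\ell(z)=1$. For $i<j$ we have $m_i\ge2$, so by~\eqref{eq.next} it
applies with $m_{i+1}$ at the instant $J$ obtained for $m_i$. We get $j$ disjoint
parts of the list, and~\eqref{eq.phase} yields $N\ge j\binom{q-3w}{2}$.

It remains to relate $j$ to $\lambda$. Put $\mu_i=4\lambda m_i$, and note that
$\log_2(4\lambda)\le2\lambda$. For $i<j$ we have
$\log_2m_i<\lambda(m_{i+1}+1)\le2\lambda m_{i+1}$, hence
$\log_2\mu_i\le\mu_{i+1}$. Also $\log_2m_j<\lambda$, hence
$\log_2\mu_j\le3\lambda$. Therefore
$\log^{(j)}w\le\log^{(j)}\mu_1\le3\lambda$. Since $\log^{(K)}w$ is nonincreasing
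in $K$, we conclude that, for every integer $K\ge0$,
\begin{equation}\label{eq.master}
N<(K+1)\binom{q-3w}{2}\quad\Longrightarrow\quad T\ge\frac{w^2}{9q}\,\log^{(K)}w .
\end{equation}

\subsection{Comparison with \bidiag and \rbidiag}

Take $w=\lfloor q/8\rfloor$ and $K=\lfloor3T/q\rfloor$. For large $q$ we have
$\binom{q-3w}{2}\ge q^2/6$, while~\eqref{eq.easy} gives $N<(K+1)q^2/6$.
Thus~\eqref{eq.master} applies, and both $K$ and $\log^{(K)}w$ are $O(T/q)$. As
$\log^*x\le x$, we obtain
\[
\log^*w\le K+\log^{(K)}w=O(T/q).
\]
Hence $T=\Omega(q\log^*q)$, and $T\ge\log_2p$ by~\eqref{eq.easy}. Together with
Theorem~\ref{th.upper} and~\eqref{eq.old}, this gives our main result.

\begin{theorem}\label{th.opt}
As $q\to\infty$, uniformly in $p\ge q$, the shortest critical path of a staircase
algorithm has length
\[
\Theta(q\log^*q+\log p),
\]
and \mbidiag attains this order. In particular, for $p=\beta q^{1+\alpha}\ge q$
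with fixed $\beta$ and $0\le\alpha<1$, the critical paths of \bidiag and \rbidiag
with optimal trees are longer than that of \mbidiag by a factor
$\Theta(\log q/\log^*q)$.
\end{theorem}

\subsection{Trading eliminations for time}

Fix a real $\kappa\ge1$, and suppose that $N\le\kappa q^2/2$. Let
$K=\lfloor\kappa\rfloor$. Choose $0<\eta<1/3$ with $(K+1)(1-3\eta)^2>\kappa$, and
take $w=\lfloor\eta q\rfloor$. For large $q$, the hypothesis of~\eqref{eq.master}
holds. Since $\log^{(K)}w\sim\log^{(K)}q$, we get $T=\Omega(q\log^{(K)}q)$.
Conversely, $\mbidiag_K$ respects this budget by Theorem~\ref{th.upper}. We obtain
the following trade-off.

\begin{theorem}\label{th.trade}
Fix $\kappa\ge1$. As $q\to\infty$, uniformly in $p\ge q$, the shortest critical
path of a staircase algorithm with at most $\kappa q^2/2$ column eliminations has
length
\[
\Theta\bigl(q\log^{(\lfloor\kappa\rfloor)}q+\log p\bigr),
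\]
with constants that depend only on $\kappa$. This order is attained by
$\mbidiag_{\lfloor\kappa\rfloor}$.
\end{theorem}

To beat the order $q\log q$, a staircase algorithm must therefore use,
asymptotically, at least twice as many column eliminations as \bidiag. Twice as
many already give $q\log\log q$ on square matrices. The extra eliminations act on
a narrow band, which is why they add little arithmetic.

\subsection{Comments}

\paragraph{Givens rotations.}
For $n_b=1$, an elimination is a Givens rotation. The steps of one slot are all of
the same type, and they combine disjoint sets of lines. So any scalar $p\times q$
matrix, $p\ge q\ge2$, can be made bidiagonal in at most
$20\,q\log^*q+3q+2\lceil\log_2p\rceil$ rounds, where each round rotates disjoint
pairs of rows or disjoint pairs of columns.

\paragraph{Scope of the lower bounds.}
Theorems~\ref{th.opt} and~\ref{th.trade} do not cover algorithms that exploit
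zeros inside the envelope, chase bulges upwards, combine the first column with
others, or use further kernels such as matrix products.

\paragraph{Constants and singular vectors.}
Our schedule synchronizes after every round and does not overlap the stages. The
resulting bound falls below $12q\log_2q$ only for values of $q$ far beyond
practical sizes. As in the analysis of~\cite{FLRD}, we do not count the
accumulation of the orthogonal factors.

\section{Conclusion}\label{sec.concl}

The $q\log q$ critical path of tiled bidiagonalization comes from alternating
single QR and LQ steps, and is not forced by the kernels. Replacing the bandwidth
by its logarithm at each stage gives a critical path of length
$O(q\log^*q+\log p)$, with no increase in the leading-order arithmetic of
\rbidiag. Among staircase algorithms this order is optimal, and each further
$q^2/2$ column eliminations buy one more iteration of the logarithm.

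Three questions remain open: (i) whether some algorithm outside the staircase
class reaches $O(q+\log p)$ with the same kernels; (ii) what the best constant in
front of $q\log^*q$ is; and (iii) whether a tightly scheduled two-stage version
can compete on real machines, where communication matters.

\begin{thebibliography}{99}\small

\bibitem{BDK} G.~Ballard, J.~Demmel, and N.~Knight. Avoiding communication in
successive band reduction. \emph{ACM Trans. Parallel Comput.}, 1(2), 2015.

\bibitem{BLS} C.~H. Bischof, B.~Lang, and X.~Sun. A framework for symmetric band
reduction. \emph{ACM Trans. Math. Software}, 26(4):581--601, 2000.

\bibitem{BB} A.~W. Boja\'nczyk and R.~P. Brent. Tridiagonalization of a symmetric
matrix on a square array of mesh-connected processors. \emph{J. Parallel Distrib.
Comput.}, 2:261--276, 1985.

\bibitem{BJLR} H.~Bouwmeester, M.~Jacquelin, J.~Langou, and Y.~Robert. Tiled QR
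factorization algorithms. arXiv:1104.4475, 2011.

\bibitem{Chan} T.~F. Chan. An improved algorithm for computing the singular value
decomposition. \emph{ACM Trans. Math. Software}, 8(1):72--83, 1982.

\bibitem{CMR} M.~Cosnard, J.-M. Muller, and Y.~Robert. Parallel QR decomposition
of a rectangular matrix. \emph{Numer. Math.}, 48:239--249, 1986.

\bibitem{FLRD} M.~Faverge, J.~Langou, Y.~Robert, and J.~Dongarra.
Bidiagonalization with parallel tiled algorithms. arXiv:1611.06892, 2016.
Conference version in \emph{IPDPS}, 2017.

\bibitem{FSS} S.~A. Fldzhyan, S.~S. Straupe, and M.~Yu. Saygin. Native QR
factorization on programmable photonic meshes. arXiv:2602.20701, 2026.

\bibitem{GK} G.~Golub and W.~Kahan. Calculating the singular values and
pseudo-inverse of a matrix. \emph{J. SIAM Ser. B Numer. Anal.}, 2(2):205--224,
1965.

\bibitem{GL} B.~Gro{\ss}er and B.~Lang. Efficient parallel reduction to bidiagonal
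form. \emph{Parallel Comput.}, 25(8):969--986, 1999.

\bibitem{Lang} B.~Lang. Parallel reduction of banded matrices to bidiagonal form.
\emph{Parallel Comput.}, 22(1):1--18, 1996.

\bibitem{MC} J.~J. Modi and M.~R.~B. Clarke. An alternative Givens ordering.
\emph{Numer. Math.}, 43:83--90, 1984.

\bibitem{RAE} E.~Ringoot, R.~Alomairy, and A.~Edelman. Accelerating
bidiagonalization of banded matrices through memory-aware bulge-chasing on GPUs.
arXiv:2510.12705, 2025.

\bibitem{Sch} R.~Schreiber. Bidiagonalization and symmetric tridiagonalization by
systolic arrays. RIACS Technical Report 88.30, 1988.

\bibitem{SBDH} E.~Solomonik, G.~Ballard, J.~Demmel, and T.~Hoefler. A
communication-avoiding parallel algorithm for the symmetric eigenvalue problem.
arXiv:1604.03703, 2016.

\end{thebibliography}
\end{document}
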